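# Conditional limits on error bounds for linear complementarity problems for $B$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a polynomial-time error bound can follow the best error constant of a linear complementarity problem with an $n\times n$ $B$-matrix. If at most one row has a positive off-diagonal entry, a factor $23$ is attainable. With two such rows, exact computation is NP-hard. In that case a factor $2^{(\log n)^{1-\varepsilon}}$ is unattainable under the Almost-Exponential Time Hypothesis, and a factor $n^{1/5-\varepsilon}$ is unattainable under the hypergraph Dense versus Random conjecture. On the family of matrices used for the last result, a randomized algorithm attains $O(n^{1/5+\varepsilon})$.

## 1. Introduction

Given $M=[m_{ij}]\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for a vector $x$ with
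$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0 .$$
If $M$ is a $P$-matrix, that is, all its principal minors are positive, there is a unique solution $x^*$ for every $q$ [4]. For such matrices Chen and Xiang [2] proved
$$\|x-x^*\|_\infty\le\kappa(M)\,\|\min\{x,Mx+q\}\|_\infty,\qquad \kappa(M)=\max_{d\in[0,1]^n}\|M_D^{-1}\|_\infty, \tag{1}$$
where $D=\operatorname{diag}(d)$ and $M_D=I-D+DM$.

Peña [14] calls $M$ a $B$-matrix if the mean of each row is positive and exceeds every off-diagonal entry of that row. Every $B$-matrix is a $P$-matrix. Put
$$r_i^+=\max\{0,\ m_{ij}: j\ne i\},\qquad B^+=[b_{ij}]=[m_{ij}-r_i^+].$$
García-Esnaola and Peña estimated $\kappa(M)$ through $B^+$.

**Theorem 1** [8, Theorem 2.2]. *Let $M$ be a $B$-matrix of order $n\ge2$, let $\beta_i=b_{ii}-\sum_{j\ne i}|b_{ij}|>0$, and let $\beta=\min_i\beta_i$. Then $\kappa(M)\le (n-1)/\min\{\beta,1\}$.*

Li and Li [11] gave an estimate that can be much smaller when $\beta$ is small. Li, Gan and Yang sharpened it as follows, and Gao and Li [7] refined it further.

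**Theorem 2** [10]. *Let $M$ be a $B$-matrix of order $n\ge2$. Then*
$$\kappa(M)\le\sum_{i=1}^n\frac{n-1}{\min\{\bar\beta_i,1\}}\prod_{j=1}^{i-1}\frac{b_{jj}}{\bar\beta_j},$$
*where $\bar\beta_i=b_{ii}-l_i\sum_{j>i}|b_{ij}|$ and $l_k=\max_{i\ge k}b_{ii}^{-1}\sum_{j\ge k,\,j\ne i}|b_{ij}|$.*

For general matrices, Dussault and Gilbert [6] express $\kappa(M)$ as a finite maximum with exponentially many terms, and Zamani and Hladík [16] study the complexity of a related condition number. Those results do not say how far Theorems 1 and 2 can be improved within the class of $B$-matrices.

In this paper we show that the answer changes when a second row with $r_i^+>0$ appears. With one such row, $\kappa(M)$ can be bounded within a factor $23$ in polynomial time (Theorem 10). With two, it encodes the search for a dense subhypergraph. Computing it is then NP-hard, and under the conjecture of Chlamtáč, Dinitz and Makarychev [3], no polynomial-time bound is always within $n^{1/5-\varepsilon}$ of it (Theorem 8). This applies to every bound, whether or not it uses $B^+$. The exponent $1/5$ cannot be raised on our family of matrices (Theorem 9).

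## 2. Main results

We begin with some definitions. Let $\mathcal B_j$ be the class of rational $B$-matrices in which at most $j$ rows have $r_i^+>0$. A *$\Gamma$-accurate bound* on a class is an algorithm that, for each $M$ of order $n$ in the class, returns a number $\hat\kappa$ with
$$\kappa(M)\le\hat\kappa\le\Gamma(n)\,\kappa(M).$$
A randomized bound must do so with probability at least $2/3$. Taking a median of repeated runs makes this probability $1-o(1)$.

We write $\mathbf 1$ for the vector of ones and $\mathbf e_i$ for a coordinate vector. Logarithms have base $2$. For a vertex set $T$ of a hypergraph, $e(T)$ is the number of edges contained in $T$.

Two hypotheses will be used.

**Almost-ETH** [12]. For no $\gamma>0$ can 3SAT on $m$ variables be decided in time $O(2^{m^{1-\gamma}})$.

**Dense versus Random.** Fix an integer $\nu\ge3$ and $\delta\in(0,1)$, and put $k=\lfloor\sqrt m\rfloor$. No randomized polynomial-time test on $\nu$-uniform hypergraphs with $m$ vertices does both of the following with probability $1-o(1)$:

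- it accepts any given hypergraph in which some $k$ vertices contain at least $k^{2-\delta}$ edges;
- it rejects the random hypergraph whose edges appear independently with probability $m^{2-\nu}$.

This is the case of log-density $1$ of [3, Conjecture 1.5]. Low-degree polynomial tests are known to fail in this regime [5].

We also use two Chernoff bounds [13]. If $X$ is binomial with mean $\mu$, then
$$\Pr[X\ge L]\le2^{-L}\quad(L\ge6\mu),\qquad \Pr[X\le\mu/2]\le \exp(-\mu/8). \tag{2}$$

**Lemma 3** [12, Theorem 1]. *Assume Almost-ETH and fix $\varepsilon\in(0,1)$. No deterministic polynomial-time algorithm, given a graph on $m$ vertices and $k\le m$, distinguishes graphs with a $k$-clique from graphs in which every $k$ vertices contain at most $2^{-(\log m)^{1-\varepsilon}}\binom k2$ edges.*

**Lemma 4** [3, Theorem 1.6]. *Fix $\varepsilon>0$. Given a list of $t$ sets and $j\le t$, one can choose in polynomial time $j$ members of the list whose union has size within a factor $O(t^{1/4+\varepsilon})$ of the minimum.*

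The next lemma is essentially known (see [6, 16]). Its second part shows that our lower bounds concern every error constant valid for all $q$, however it is derived.

**Lemma 5.** *Let $M$ be a $P$-matrix. The maximum in (1) is attained at some $d\in\{0,1\}^n$. Moreover, $\kappa(M)$ is the least constant for which the inequality in (1) holds for all $x$ and $q$.*

*Proof.* The determinant and the adjugate of $M_D$ are affine in each $d_i$, and the determinant is positive at the vertices of the cube. Hence $M_D^{-1}$ is a convex combination of the inverses at the vertices, which proves the first claim.

For a vertex $d$, take $q=\mathbf 1-d-Md$, so that $x^*=d$. For all small $z$, the residual at $x=d+z$ is $M_Dz$. So every valid constant is at least $\|M_D^{-1}\|_\infty$. ∎

We now construct the matrices. Let $\mathcal H=(V,E)$ be a $\nu$-uniform hypergraph with $\nu\ge2$ and $|V|=m\ge2$. Choose integers $1\le k\le m$ and $N\ge1$, and rationals $\alpha\ge0$, $\tau>0$ and $W\ge1$. Put
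$$\theta=\frac{2m}{2m+1},\qquad c_0=1+\theta(m+k)\le3m,\qquad \rho=\frac1{\theta+\alpha}.$$
The index set consists of two special indices $s$ and $h$, the vertices $v\in V$, and $(\nu+2)N$ copies $f$ of each edge. Thus
$$n=2+m+(\nu+2)N|E|.$$
Writing $\sigma=\mathbf 1^Tx$, define $A$ by
$$
\begin{aligned}
(Ax)_s&=x_s+\tau\rho\,\sigma,\\
(Ax)_h&=(m+k)x_h-\theta^{-1}\sum_{v\in V}x_v+\rho\,\sigma,\\
(Ax)_v&=(2m+1)x_v-2m\,x_h,\\
(Ax)_f&=(\nu+2)x_f-x_s-\sum_{v\in f}x_v .
\end{aligned} \tag{3}
$$
Let $M$ be $A$ with row $s$ divided by $W$.

In this construction $x_h$ amplifies the sum $\sigma$. Setting $d_v=0$ on a set $T$ weakens the amplification, but allows the edges inside $T$ to contribute to $\sigma$ without cancellation. The next lemma computes the balance between these effects.

**Lemma 6.** *The matrix $M$ belongs to $\mathcal B_2$. Let*
$$\Psi(T)=\frac{c_0+\alpha(k+|T|)}{1+Ne(T)}+\tau(k+|T|),\qquad Y=\max_{T\subseteq V}\frac1{\Psi(T)}.$$
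*Then*
$$W\max\Big\{Y,\frac1{1+\tau\rho}\Big\}\le\kappa(M)\le W\max\Big\{Y,\frac32\Big\}+2n. \tag{4}$$

*Proof.* Delete the two terms containing $\sigma$ from (3). The remaining matrix has nonpositive off-diagonal entries, and its row sums are $k-\frac12$ in row $h$ and $1$ elsewhere. The deleted terms add the positive constants $\tau\rho$ and $\rho$ to all entries of rows $s$ and $h$. Hence $A\in\mathcal B_2$, and the remaining matrix is its part $B^+$. Positive row scaling preserves the class, so $M\in\mathcal B_2$. Theorem 1 gives $\kappa(A)\le2n$.

Let $d\in\{0,1\}^n$. If $d_s=0$, then $M_D=A_D$. If $d_s=1$, then $M_D^{-1}$ is $A_D^{-1}$ with column $s$ multiplied by $W$. By Lemma 5,
$$W\lambda\le\kappa(M)\le W\lambda+2n,\qquad \lambda=\max_{d\in\{0,1\}^n,\ d_s=1}\|A_D^{-1}\mathbf e_s\|_\infty. \tag{5}$$
Fix such a $d$ and let $x=A_D^{-1}\mathbf e_s$. Then $x_i=0$ when $d_i=0$, and $(Ax)_i=(\mathbf e_s)_i$ when $d_i=1$. Let $F$ be the set of edge copies with $d_f=1$, and put $a=1+|F|/(\nu+2)$.

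Suppose first that $d_h=0$. Then all $x_v$ vanish, $\sigma=ax_s$, and
$$\|x\|_\infty=x_s=\frac1{1+a\tau\rho}\le1 .$$
Taking $F=\emptyset$ gives $\lambda\ge1/(1+\tau\rho)$.

Now suppose that $d_h=1$. Put
$$T=\{v:d_v=0\},\qquad j=k+|T|,\qquad y=-x_h,\qquad \iota=\frac1{\nu+2}\sum_{f\in F}|f\setminus T|.$$
For $v\notin T$, row $v$ gives $x_v=-\theta y$. Rows $h$ and $s$ then give
$$\sigma=(\theta+\alpha)jy,\qquad x_s=1-\tau jy .$$
On the other hand, adding all the coordinates of $x$ gives
$$\sigma=ax_s-\big(1+\theta(m-|T|)+\theta\iota\big)y .$$
It follows that
$$x_s=\omega y,\qquad y=\frac1{\omega+\tau j},\qquad\text{where}\quad \omega=\frac{c_0+\alpha j+\theta\iota}{a}>0. \tag{6}$$
In particular $0<x_s<1$, and (3) shows that $\|x\|_\infty=\max\{x_s,y\}$.

Each member of $F$ not contained in $T$ adds at least $1/(\nu+2)$ to $\iota$. Hence $a\le1+Ne(T)+\iota$, and
$$\omega\ge\min\Big\{\frac{c_0+\alpha j}{1+Ne(T)},\ \theta\Big\}.$$
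Therefore $y\le\max\{1/\Psi(T),1/\theta\}\le\max\{Y,\frac32\}$.

If $F$ consists of all copies of the edges inside $T$, then (6) gives $y=1/\Psi(T)$. Thus $Y\le\lambda\le\max\{Y,\frac32\}$, and (4) follows from (5). ∎

For an integer $\ell\ge1$, let $M(\mathcal H,k,\ell,N)$ denote the matrix obtained with
$$\alpha=\frac mk,\qquad\tau=\frac m{N\ell k},\qquad W=4n .$$
Let $\mathcal F$ be the family of all these matrices.

**Lemma 7.** *Let $M=M(\mathcal H,k,\ell,N)$ and*
$$\Phi(T)=\frac{\min\{e(T),\ell\}}{1+|T|/k},\qquad \Phi=\max_{T\subseteq V}\Phi(T).$$
*Then*
$$\max\Big\{\frac12,\ \frac{N\Phi}{5m}\Big\}\le\frac{\kappa(M)}W\le\frac{N\Phi}m+2. \tag{7}$$

*Proof.* With $z=1+|T|/k$ we have
$$\Psi(T)=\frac{c_0+mz}{1+Ne(T)}+\frac{mz}{N\ell}.$$
Since $0<c_0\le3mz$,
$$\frac{N\Phi(T)}{5m}\le\frac1{\Psi(T)}\le\frac{\min\{1+Ne(T),N\ell\}}{mz}\le1+\frac{N\Phi(T)}m .$$
Also $\tau\rho\le\tau/\alpha\le1$ and $2n/W=\frac12$. Now apply (4). ∎

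We can now state the lower bounds.

**Theorem 8.** *Let $0<\varepsilon<1/5$.*

(a) *Computing $\kappa(M)$ for $M\in\mathcal B_2$ is NP-hard, even when the entries have numerators and denominators bounded by a polynomial in $n$.*

(b) *Under Almost-ETH, there is no deterministic polynomial-time $2^{(\log n)^{1-\varepsilon}}$-accurate bound on $\mathcal F$.*

(c) *Under the Dense versus Random hypothesis, there is no polynomial-time $n^{1/5-\varepsilon}$-accurate bound on $\mathcal F$, even a randomized one.*

*Since $\mathcal F\subset\mathcal B_2$, parts (b) and (c) also hold for $\mathcal B_2$ and for all $B$-matrices.*

*Proof.* (a) We reduce from the question whether a graph $\mathcal H$ has a $k$-clique, where $3\le k\le m$. Take $\alpha=0$ and $N=12m$, and put
$$\chi(t)=1+\frac{Nt(t-1)}2,\qquad \tau=\frac{c_0\chi'(k)}{\chi(k)^2},\qquad \psi(t)=\frac{c_0}{\chi(t)}+\tau(k+t).$$
For $t\ge1$,
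$$2\chi'^2-\chi\chi''=\tfrac32N^2t(t-1)+\tfrac12N^2-N>0 .$$
So $\psi$ is strictly convex on $[1,\infty)$, and $\psi'(k)=0$. Since $2k\chi'(k)/\chi(k)\le5$ and $\chi(k)\ge3N$,
$$\psi(k)\le\frac{6c_0}{\chi(k)}\le\frac12<\psi(0).$$
Consequently $\Psi(T)\ge\psi(|T|)\ge\psi(k)$, with equality throughout exactly when $T$ is a $k$-clique.

Put $Y_0=1/\psi(k)\ge2$. The numbers $Y_0$ and $1/\Psi(T)$ arise by a fixed number of arithmetic operations from integers polynomial in $m$. Their denominators are therefore at most $Q=m^C$, for an absolute integer constant $C\ge1$. Thus $Y=Y_0$ if there is a $k$-clique, and otherwise $\max\{Y,\frac32\}\le Y_0-Q^{-2}$.

Take $W=4nQ^2$. By (4), $\kappa(M)\ge WY_0$ in the first case and $\kappa(M)\le WY_0-2n$ in the second. All entries of $M$ have the stated size.

(b) Take an instance of Lemma 3 with $\varepsilon/2$ in place of $\varepsilon$, and put
$$g=2^{(\log m)^{1-\varepsilon/2}},\qquad \ell=\binom k2 .$$
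We may assume $k\ge2$ and $g\le\ell$, since otherwise the instance is trivial. Let $M=M(\mathcal H,k,\ell,2m)$, which has order $n\le4m^3$.

If there is a $k$-clique, then $\Phi\ge\ell/2$. By (7), $\kappa(M)\ge W\ell/5$.

In the other case, let $T\subseteq V$ and $z=1+|T|/k$. Averaging over the $k$-subsets of $T$, or enlarging $T$ if $|T|<k$, gives $e(T)\le2z^2\ell/g$. Hence
$$\Phi(T)\le\frac{\sqrt{e(T)\ell}}z\le\ell\sqrt{2/g}.$$
By (7), $\kappa(M)<5W\ell/\sqrt g$.

For large $m$ we have $2^{(\log n)^{1-\varepsilon}}\le\sqrt g/25$. A bound of the stated accuracy would therefore distinguish the two cases, contrary to Lemma 3.

(c) Suppose that such a bound exists. Take $\delta=\varepsilon$ and an integer $\nu$ with $1/(\nu-1)\le\varepsilon$. Put $k=\lfloor\sqrt m\rfloor$ and $\ell=\lceil k^{2-\varepsilon}\rceil\le m$.

Consider the following test. If $|E|>m^2$, accept. Otherwise form $M=M(\mathcal H,k,\ell,k)$, which has order $n=O(m^{5/2})$, and accept exactly when
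$$\frac{\hat\kappa}W\ge\frac{k\ell}{10m}. \tag{8}$$
The right side of (8) is $\Omega(m^{1/2-\varepsilon/2})$.

If some $k$ vertices contain at least $\ell$ edges, then $\Phi\ge\ell/2$. By (7), the test accepts with probability $1-o(1)$.

Now let $\mathcal H$ be random. The mean of $|E|$ is at most $m^2/6$, so (2) gives $|E|\le m^2$ with probability $1-o(1)$. Put $t_0=m^{1-1/(\nu-1)}$. If $1\le|T|=t\le t_0$, the mean of $e(T)$ is at most
$$\frac{t^\nu m^{2-\nu}}{\nu!}\le \frac t6 .$$
By (2), $\Pr[e(T)\ge2t\log m]\le m^{-2t}$. There are at most $m^t$ sets of size $t$. Hence, with probability $1-o(1)$,
$$\Phi(T)\le2k\log m\qquad\text{for all }T\text{ with }|T|\le t_0 .$$
Every larger set satisfies $\Phi(T)\le\ell k/t_0\le km^{\varepsilon}$.

So $\Phi\le km^\varepsilon$ for large $m$, and (7) gives $\kappa(M)/W\le3m^\varepsilon$. Therefore
$$\frac{\hat\kappa}W\le3m^\varepsilon n^{1/5-\varepsilon}=O(m^{1/2-3\varepsilon/2}).$$
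Inequality (8) fails for large $m$, so the test rejects with probability $1-o(1)$. This contradicts the hypothesis. ∎

The next two theorems show in what sense Theorem 8 is sharp. The first concerns the exponent. Its proof combines Lemma 4 with the "Occam's razor" sampling argument of [1].

**Theorem 9.** *For every $\varepsilon>0$ there is a randomized polynomial-time $O(n^{1/5+\varepsilon})$-accurate bound on $\mathcal F$, the matrix being given together with its data $(\mathcal H,k,\ell,N)$.*

*Proof.* Put $Z(T)=N\Phi(T)/m$, and let $Z=Z(T^*)$ be its maximum. If $E$ is empty, return $2W$. Otherwise draw $t=\lceil20n^{4/5}\rceil$ edges independently and uniformly from $E$. Apply Lemma 4 to this list for each $j=1,\dots,t$. Let $\hat Z$ be the largest value of $Z(T)$ over the resulting unions $T$.

Let $\Lambda\ge1$ be the approximation factor in Lemma 4, so that $\Lambda=O(n^{1/5+\varepsilon})$. Return
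$$\hat\kappa=W\big(2+\lceil n^{1/5}\rceil+12\Lambda\hat Z\big).$$
Since $\hat Z\le Z$, (7) gives $\hat\kappa=O(n^{1/5+\varepsilon})\,\kappa(M)$. If $Z\le n^{1/5}$, it also gives $\hat\kappa\ge\kappa(M)$.

Suppose that $Z>n^{1/5}$. Then $e(T^*)>mn^{1/5}/N$, while $|E|\le n/N$. The expected number $\mu$ of sampled edges inside $T^*$ is therefore at least $20m$. By (2) and a union bound over the $2^m$ vertex sets, the following two statements hold together with probability at least $1-\exp(-\mu/8)-2^{m-\mu/2}>2/3$:

- $T^*$ contains at least $\mu/2$ sampled edges;
- every $T$ containing at least $\mu/2$ sampled edges has $e(T)>e(T^*)/12$.

Take $j$ to be the number of sampled edges inside $T^*$. The union $T$ returned for this $j$ satisfies $|T|\le\Lambda|T^*|$ and $e(T)>e(T^*)/12$. Hence $Z\le12\Lambda\hat Z$, and $\hat\kappa\ge\kappa(M)$ by (7). ∎

The second theorem shows that the inapproximability in Theorem 8 needs two rows with $r_i^+>0$. It uses no hypothesis.

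**Theorem 10.** *There is a deterministic polynomial-time $23$-accurate bound on $\mathcal B_1$.*

*Proof.* Assume $n\ge2$, and write the index set as $\{0\}\cup J$ with $r_i^+=0$ for $i\in J$. For $i\in J$ put
$$w_i=1/m_{ii},\qquad (Px)_i=-w_i\sum_{j\ne i}m_{ij}x_j .$$
Then $P$ is nonnegative and its row sums are less than $1$. So each system below has a unique solution, obtained by iteration. Looking at a largest coordinate proves the following comparison principle, for any $S\subseteq J$:
$$x\le Px\ \text{ on } S\quad\text{and}\quad x\le0\ \text{ outside } S\quad\Longrightarrow\quad x\le0. \tag{9}$$
Put $r=r_0^+$, and let $b\ge0$ be the vector with entry $0$ at index $0$ and entries $|b_{0j}|$ on $J$. Then
$$(Mx)_0=\beta_0x_0+b^T(x_0\mathbf 1-x)+r\mathbf 1^Tx,\qquad\beta_0>0 .$$

For $S\subseteq J$ and $z\in\mathbb R^J$, define $Gz$ and $\phi$ by the following table.

| | at $0$ | on $J\setminus S$ | on $S$ |
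|---|---|---|---|
| $x=Gz$ | $x_0=0$ | $x_i=z_i$ | $x_i=w_iz_i+(Px)_i$ |
| $\phi$ | $\phi_0=1$ | $\phi_i=0$ | $\phi_i=(P\phi)_i$ |

By (9), $G$ is a nonnegative linear map and $0\le\phi\le\mathbf 1$. Put $g=G\mathbf 1$ and
$$L_S=\beta_0+b^T(\mathbf 1-\phi)+r\mathbf 1^T\phi,\qquad R_S=\frac{1+b^Tg+r\mathbf 1^Tg}{L_S}.$$
Let $R=\max_SR_S$ and $\eta=\max_S\|g\|_\infty\ge1$.

*Step 1.* We show that
$$\max\{\eta,\ R-4\eta\}\le\kappa(M)\le\eta+\max\{1,R\}. \tag{10}$$
Let $d\in\{0,1\}^n$ and $S=\{i\in J:d_i=1\}$. The solution of $M_Dx=(z_0,z)$ is $x=x_0\phi+Gz$, where
$$x_0=z_0\quad\text{if }d_0=0,\qquad x_0=\frac{z_0+(b-r\mathbf 1)^TGz}{L_S}\quad\text{if }d_0=1 .$$
With Lemma 5, this gives the upper bound in (10), and also $\kappa(M)\ge\eta$.

Next let $U=\{i\in J:\phi_i\ge\frac12\}\subseteq S$ and $T=J\setminus U$. Applying (9) on $T\cap S$ and on $U$, respectively, gives
$$G\mathbf 1_U\le2\eta\phi,\qquad G\mathbf 1_T\le2\eta(\mathbf 1-\phi).$$
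Take $d_0=z_0=1$ and $z=\mathbf 1_U-\mathbf 1_T$. Then $Gz=g-2G\mathbf 1_T=2G\mathbf 1_U-g$. Use the first expression in $b^TGz$ and the second in $r\mathbf 1^TGz$. This gives $x_0\ge R_S-4\eta$, and (10) follows.

*Step 2.* For $\xi\ge0$, any $U\subseteq J$ and $T=J\setminus U$, define $p$ and $y$ by the following table.

| | at $0$ | on $U$ | on $T$ |
|---|---|---|---|
| $p$ | $\xi$ | $p_i=w_i+(Pp)_i$ | $0$ |
| $y$ | $-\xi$ | $-\xi$ | $y_i=\max\{1,\ w_i+(Py)_i\}$ |

Put
$$F_\xi(U)=1-\beta_0\xi+b^T(p-\xi\mathbf 1)+r\mathbf 1^Ty .$$
We show that
$$R\ge2(\xi+\eta)\ \Longrightarrow\ \max_UF_\xi(U)\ge0\ \Longrightarrow\ R\ge\xi. \tag{11}$$

For the second implication, given $U$, take $S=U\cup\{i\in T:y_i>1\}$. Applying (9) on $U$ and on $T\cap S$ gives
$$p\le g+\xi\phi,\qquad y\le g-\xi\phi .$$
Hence $F_\xi(U)\le L_S(R_S-\xi)$.

For the first implication, put $\zeta=2(\xi+\eta)$. Choose $S$ with $R_S=R$, and let $U=\{i\in J:\phi_i\ge\frac12\}$. Define
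$$p'=\xi\mathbf 1+g-\zeta(\mathbf 1-\phi),\qquad y'=g-\zeta\phi .$$
We have $p'_0=\xi$, $p'\le0$ on $T$, and $p'-Pp'\le w$ on $U$. So $p'\le p$ by (9).

Likewise $y'\le-\xi$ on $U\cup\{0\}$, $y'=1\le y$ on $T\setminus S$, and $y'-Py'=w\le y-Py$ on $T\cap S$. So $y'\le y$. Substitution gives $F_\xi(U)\ge L_S(R-\zeta)\ge0$.

*Step 3.* We show that $\eta$ and $\max_UF_\xi(U)$ can be computed in polynomial time. The vector $p$ solves a linear system. By (9), $y$ is the least vector with the prescribed values outside $T$ that satisfies $y_i\ge1$ and $y_i\ge w_i+(Py)_i$ on $T$. It is therefore found by linear programming. For $\xi=0$ and $U=\emptyset$, this vector dominates every $g$ and equals one of them, which gives $\eta$.

Recall that $f$ is supermodular if $f(X)+f(X')\le f(X\cap X')+f(X\cup X')$. The class of nondecreasing supermodular functions is closed under nonnegative combinations, addition of constants and limits. It is also closed under $f\mapsto\max\{1,f\}$ and, for $f\ge0$, under $f(X)\mapsto\mathbf 1_{\{i\in X\}}f(X)$. These standard facts follow from the defining inequality; see [15].

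Starting from zero on $J$, the vectors $p$ and $y$ are the limits of the iterations
$$p_i\leftarrow\mathbf 1_{\{i\in U\}}\big(w_i+(Pp)_i\big),\qquad y_i\leftarrow-\xi+\mathbf 1_{\{i\in T\}}\big(\xi+\max\{1,w_i+(Py)_i\}\big).$$
Hence each $p_i$ is supermodular in $U$, and each $y_i$ is supermodular in $T$. Taking complements preserves supermodularity, so $F_\xi$ is supermodular in $U$. A supermodular function with polynomial-time computable rational values can be maximized in polynomial time [9].

*Step 4.* Let $\xi$ be the first of $\eta,2\eta,4\eta,\dots$ for which $\max_UF_\xi(U)<0$. Return $\hat\kappa=3\eta+2\xi$.

By (10) and (11), $\kappa(M)\le\hat\kappa$. If $\xi>\eta$, the same relations give
$$\xi/2\le R\le\kappa(M)+4\eta\le5\kappa(M).$$
So in every case $\xi\le10\kappa(M)$, and $\hat\kappa\le23\kappa(M)$. The number of doublings is at most $\log(10\kappa(M))$, which is polynomial in the input length by Theorem 1. ∎

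**Example 1.** We compare the earlier bounds with Theorems 9 and 10.

For $M\in\mathcal F$, row $s$ of $B^+$ has the single nonzero entry $1/W$. The bound in Theorem 1 equals $(n-1)W$, and the bound in Theorem 2 is at least $(n-1)W$ in every ordering of the indices. Now let $\mathcal H$ be a perfect matching, with $k=2$ and $\ell=N=1$. Then $\Phi=\frac12$, and (7) gives $\kappa(M)\le3W$. Both bounds thus lose a factor of at least $(n-1)/3$ on $\mathcal F$, where Theorem 9 attains $O(n^{1/5+\varepsilon})$.

Next let $M=\operatorname{tridiag}(-1,4,-1)\in\mathcal B_1$ with $n\ge3$. Every row of $M_D$ is diagonally dominant with margin at least $1$, so $\kappa(M)=1$. Theorem 1 gives $n-1$. Since $\bar\beta_j=7/2$ for $j\le n-2$, Theorem 2 gives at least $(n-1)(8/7)^{n-2}$. Theorem 10 gives at most $23$.

## 3. Conclusions

For $B$-matrices with at most one row containing a positive off-diagonal entry, the best error constant can be bounded within a factor $23$ in polynomial time. With two such rows, computing it is NP-hard. Under the Dense versus Random hypothesis, every polynomial-time refinement of the bounds in [7, 8, 10, 11] must overestimate it by more than $n^{1/5-\varepsilon}$ on some matrices of this kind.

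Under that hypothesis, $1/5$ is the exact exponent for randomized polynomial-time bounds on the family $\mathcal F$. We have not determined the exact exponent for $\mathcal B_2$ or for all $B$-matrices.
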